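\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\St}{\mathcal S}
\newcommand{\E}{\mathbb E}

\title{Certifying Lotteries over Stable Matchings\\ via Fractional Super Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that learns a two-sided market from bandit feedback usually certifies that one matching is stable. We ask how much it can save by certifying a lottery over matchings, of which at most an $\eps$ fraction is unstable. With $N$ users and cost measured by binary stable regret, we show that the largest possible saving at high confidence is a factor $\Theta(1+\eps N\log N)$. The proof rests on a duality theorem: the information constant $c(\theta)$ in Basu's (2025) regret lower bound is exactly the cost of a fractionally super-stable lottery, and is the value of a polynomial-size linear program. This gives a polynomial-time procedure that is asymptotically within a factor $1/\eps$ of optimal on every instance. Approximating the optimal cost within a factor of order $1/(\eps\log(1/\eps))$ is NP-hard. It also follows that the worst-case ratio of the optimal regret constant to $c(\theta)$ is $\Theta(N\log N)$.
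\end{abstract}

\section{Introduction}
In a matching market with unknown preferences, users and arms learn about each other only by being matched \cite{das,liu}. The platform must try some unstable matchings, and it would like to stop once the data justify doing so. Basu \cite{basu} showed that super-stability \cite{irving} provides such a justification: a matching that is stable under all preferences consistent with the data can be played safely. Basu also proved that every uniformly good policy has at least $(c(\theta)-o(1))\log T$ unstable rounds in expectation. Here $c(\theta)$ is the value of a program with a variable for each matching and infinitely many constraints.

These two results concern different statements. Super-stability says that a \emph{named} matching is stable. The constraints defining $c(\theta)$ only exclude alternatives under which \emph{all} the true stable matchings fail. A platform that matches repeatedly has a use for something in between. It can rotate through several matchings, knowing that nearly all of them are stable, without knowing this of any particular one. We therefore ask:
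\begin{quote}
\emph{How much cheaper is it to certify that 99\% of future rounds will be stable than to certify one stable matching?}
\end{quote}
The confidence $1-\delta$ is the same in both tasks. Identifying one matching with error probability 1\% does not solve the first task, because it leaves a 1\% chance of being unstable forever.

Let $c_\eps(\theta)\log(1/\delta)$ be the number of unstable rounds needed, as $\delta\to0$, when an unstable fraction $\eps$ is tolerated afterwards. We obtain three results.

\paragraph{Fractional super-stability:} An exploration plan satisfies Basu's constraints if and only if some lottery over stable matchings passes a local test. The test asks that the evidence against each potential blocking pair be at least the fraction of the lottery that the pair could block (Theorem~\ref{thm:dual}). Consequently $c(\theta)$ is computable in polynomial time in every market, and $c(\theta)\le c_\eps(\theta)\le c(\theta)/\eps$. A polynomial-time procedure attains the upper bound (Theorem~\ref{thm:upper}). The earlier efficient instance-optimal methods that we know of need a unique stable matching \cite{pagare} or a serial dictatorship \cite{xu}.

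\paragraph{The value of a lottery:} The largest value of $c_0/c_\eps$ over markets with $N$ users is $\Theta(1+\eps N\log N)$ (Theorem~\ref{thm:gap}). Thus any fixed tolerance can save a factor superlinear in the size of the market. The same theorem shows that Basu's lower bound can be too small by a factor $\Theta(N\log N)$, and never by more.

\paragraph{Computational lower bound:} It is NP-hard to approximate $c_\eps$ within a factor $\Omega(1/(\eps\log(1/\eps)))$, and $c_0$ within any constant (Theorem~\ref{thm:hard}). Our factor $1/\eps$ is therefore optimal up to a logarithm, unless $\mathrm P=\mathrm{NP}$.

\medskip
Appendix~\ref{app:related} discusses earlier work and the techniques that we borrow.

\section{Problem Formulation}
We use the centralized Bernoulli model of \cite{basu}. There are $N$ users and $K$ arms, with $2\le N\le K$. In each round the platform plays a matching. Each matched pair $e=(i,j)$ produces independent Bernoulli rewards, with mean $\mu_e$ for the user and $\gamma_e$ for the arm. The set $\Theta$ consists of the instances $\theta=(\mu,\gamma)\in(0,1)^{2NK}$ in which no agent has two equal means. An unmatched agent has value $0$. The rankings induced by an instance form its \emph{profile}.

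A matching is stable if no user and arm both prefer each other to their assignments. Let $\St(\theta)$ be the set of stable matchings. A pair is \emph{locked} if it belongs to some stable matching, and $U$ is the set of unlocked pairs. Let $\Theta_0(\theta)$ be the set of instances that agree with $\theta$ on all locked pairs. For $x\in\mathbb R_{\ge0}^U$ put
\[
\|x\|=\max_{\text{agents }v}\ \sum_{e\ni v}x_e,
\qquad
I_x(\theta,\lambda)=\sum_{e\in U}x_e\big[kl(\mu_e(\theta),\mu_e(\lambda))+kl(\gamma_e(\theta),\gamma_e(\lambda))\big],
\]
where $kl$ is the Bernoulli divergence. Logarithms are natural. Basu's constant is
\begin{equation}\label{eq:c}
c(\theta)=\min\big\{\|x\|:\ I_x(\theta,\lambda)\ge1\text{ for all }\lambda\in\Theta_0(\theta)\text{ with }\St(\lambda)\cap\St(\theta)=\emptyset\big\}.
\end{equation}
In \cite{basu} the variables are weights on unstable matchings. The two forms agree because, by the Birkhoff--K\"onig theorem, $\|x\|$ is the least total weight of matchings that gives every $e\in U$ weight at least $x_e$.

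\begin{definition}[Safe Lottery]
Let $0\le\eps<1/2$. A lottery is a probability distribution $p$ on matchings. It is \emph{$\eps$-safe} at $\lambda$ if $p(\St(\lambda))\ge1-\eps$.
\end{definition}

An \emph{$(\eps,\delta)$-procedure} plays matchings adaptively, stops almost surely, and outputs a lottery. At every $\lambda\in\Theta$, the output must be $\eps$-safe with probability at least $1-\delta$. Its cost is its binary stable regret $R$, the number of unstable rounds before it stops. The case $\eps=0$ amounts to identifying one stable matching, and includes every stopping rule based on super-stability.

\begin{definition}[Certificate]
A pair $(p,x)$ is an \emph{$\eps$-certificate} at $\theta$ if $p$ is $\eps$-safe at $\theta$, and $I_x(\theta,\lambda)\ge1$ for every $\lambda\in\Theta_0(\theta)$ at which $p$ is not $\eps$-safe. Let $c_\eps(\theta)$ be the least value of $\|x\|$ in an $\eps$-certificate.
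\end{definition}
The minimum is attained, since safety depends only on the profile and there are finitely many profiles. Clearly $c_\eps\le c_0$. Because $\eps<1/2$, no lottery is $\eps$-safe at two instances with disjoint stable sets. Hence the vector $x$ of any certificate is feasible in \eqref{eq:c}, and $c\le c_\eps$.

\subsection{Rotations and Threats}
Fix $\theta$ and write $\St=\St(\theta)$. Let $\mu_i(M)$ and $\gamma_j(M)$ be the values of user $i$ and arm $j$ in $M$. We use the following classical facts.

\begin{proposition}[\cite{leather,gusfield}]\label{prop:gi}
\leavevmode
\begin{enumerate}
\item[(a)] All stable matchings match every user and the same $N$ arms. A pair is unlocked if both its endpoints strictly prefer their partners in some stable matching to each other.
\item[(b)] There is a poset $(\Pi,\preceq)$ of fewer than $N^2$ \emph{rotations} and a bijection $M\mapsto D(M)$ from $\St$ to its down-sets, both computable in polynomial time. The rotations involving a given agent form a chain. The agent's partner in $M$ is determined by how many of these lie in $D(M)$. Each further one makes a user strictly worse off and an arm strictly better off.
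\end{enumerate}
\end{proposition}
In particular, a maximal chain of stable matchings has at most $N^2$ members and contains every locked pair. Let $kl^+(a,b)$ equal $kl(a,b)$ if $b>a$, and $0$ otherwise.

\begin{definition}[Threat]
A \emph{threat} is a triple $g=(e,u,w)$ with $e=(i,j)\in U$, $u\in\mu_i(\St)$ and $w\in\gamma_j(\St)$, such that
\[
B_g=\{M\in\St:\ \mu_i(M)\le u,\ \gamma_j(M)\le w\}
\]
is nonempty. We say that $g$ \emph{hits} the members of $B_g$. Its \emph{price} is $d_g=kl^+(\mu_e,u)+kl^+(\gamma_e,w)$, and its \emph{length} under $x$ is $\ell_g=x_ed_g$.
\end{definition}
A threat is the possibility that the means of $e$ really exceed $u$ and $w$. There are at most $N^3K$ threats. Every price is positive, because $e$ blocks no member of $B_g$ at $\theta$. For a set $G$ of threats let $B_G=\bigcup_{g\in G}B_g$ and $\ell(G)=\sum_{g\in G}\ell_g$. For $M\in\St$ let $d_e(M)$ be the price of $(e,\mu_i(M),\gamma_j(M))$, which is the least price of a threat on $e$ that hits $M$.

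\begin{lemma}\label{lem:threat}
Fix $x\in\mathbb R^U_{\ge0}$.
\begin{enumerate}
\item[(a)] For each $\lambda\in\Theta_0(\theta)$, some set $G$ has $\St\setminus\St(\lambda)\subseteq B_G$ and $\ell(G)\le I_x(\theta,\lambda)$.
\item[(b)] If $\ell(G)<1$, then some $\lambda\in\Theta_0(\theta)$ has $B_G\cap\St(\lambda)=\emptyset$ and $I_x(\theta,\lambda)<1$.
\item[(c)] If $(p,x)$ is an $\eps$-certificate and $\ell(G)<1$, then $p(B_G)\le\eps$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:c0}
c_0(\theta)=\min_{M\in\St}\ \max_v\sum_{e\in U,\,e\ni v}\frac1{d_e(M)}.
\end{equation}
\end{lemma}

\section{Centralized Lottery Certification}
We first replace the constraints of \eqref{eq:c} by a condition on individual pairs.

\begin{definition}[Fractional Super-Stability]
A lottery $p$ on $\St$ is \emph{fractionally super-stable} under $x$ if $p(B_g)\le\ell_g$ for every threat $g$.
\end{definition}
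For a point mass at $M$, the condition reads $x_ed_e(M)\ge1$ for every $e\in U$. As in super-stability, each potential blocking pair must then be excluded outright. For a general lottery, a pair that endangers a small fraction of the rounds needs proportionally less evidence.

Add a least element $\bot$ and a greatest element $\top$ to $\Pi$, with $\bot\in D(M)$ and $\top\notin D(M)$ for all $M$. By Proposition~\ref{prop:gi}(b), each threat $g=((i,j),u,w)$ has elements $\rho_g,\sigma_g$ such that
\begin{equation}\label{eq:arc}
\mu_i(M)\le u\iff\rho_g\in D(M),\qquad \gamma_j(M)\le w\iff\sigma_g\notin D(M).
\end{equation}
Here $\rho_g$ is the rotation that lowers $i$ to the value $u$, or $\bot$ if there is none. Likewise $\sigma_g$ is the rotation that raises $j$ above $w$, or $\top$ if there is none.

\begin{theorem}[Duality]\label{thm:dual}
For $x\in\mathbb R_{\ge0}^U$ the following are equivalent.
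\begin{enumerate}
\item[(i)] $x$ is feasible in \eqref{eq:c}.
\item[(ii)] There is a nondecreasing $\pi:\Pi\cup\{\bot,\top\}\to[0,1]$ with $\pi(\bot)=0$, $\pi(\top)=1$ and $\pi(\sigma_g)-\pi(\rho_g)\le\ell_g$ for every threat $g$.
\item[(iii)] Some lottery $p$ is fractionally super-stable under $x$.
\end{enumerate}
The lottery can be supported on a chain of at most $N^2$ stable matchings. For $0<\eps<1/2$, the pair $(p,x/\eps)$ is an $\eps$-certificate, and so
\[
c(\theta)\le c_\eps(\theta)\le c(\theta)/\eps .
\]
\end{theorem}
By (ii), $c(\theta)$ is the value of a linear program with $O(NK)$ variables and $O(N^3K)$ constraints. For rational means it can be solved to any relative accuracy in polynomial time, and rounding the prices down keeps the solution feasible. Comparing (iii) with \eqref{eq:c0} shows that $c_0$ is the same program restricted to point masses.

\subsection{Regret Upper Bound}
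Algorithm~\ref{alg} estimates the market, plans a certificate for the estimate, and checks the estimate on fresh samples. It can use either of two planners. The \emph{LP planner} returns $(p,x/\eps)$ from an optimal solution in Theorem~\ref{thm:dual}. The \emph{exact planner} returns an optimal $\eps$-certificate and need not be efficient. Let $\mathrm{sep}(\theta)$ be the largest $h$ such that all means lie in $[h,1-h]$ and any two means of one agent differ by at least $h$.

\begin{algorithm}[ht]
\caption{Lottery Certification, for $\delta\le1/2$}\label{alg}
Set $L=\log(2/\delta)$ and $r=L^{-1/8}$\;
Sample each pair $\lceil\sqrt L\rceil$ times by round robin, and let $\hat\theta$ be the vector of empirical means. If $\hat\theta\notin\Theta$, go to line 7\;
Plan an $\eps$-certificate $(p,x)$ at $\hat\theta$. Set $\zeta=8r(1+2N\|x\|)/\mathrm{sep}(\hat\theta)$. If $\zeta>1/2$, go to line 7\;
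Play each member of a maximal chain in $\St(\hat\theta)$ for $\lceil L/r^2\rceil$ rounds\;
Sample each $\hat\theta$-unlocked pair $n_e=\lceil x_eL/(1-\zeta)+\sqrt L\rceil$ times, in $\|n\|$ rounds, by bipartite edge coloring\;
If every empirical mean from lines 4--5 is within $r$ of its value in $\hat\theta$, return $p$\;
Run round robin on fresh samples until each agent's confidence intervals are disjoint, using radius $\sqrt{\log(16NKs^2/\delta)/(2s)}$ after $s$ samples per pair. Return a stable matching of the resulting profile\;
\end{algorithm}

\begin{theorem}[Regret Upper Bound]\label{thm:upper}
With either planner, Algorithm~\ref{alg} is an $(\eps,\delta)$-procedure. At every $\theta\in\Theta$ its expected duration is $O_{\theta,\eps}(\log^{5/4}(1/\delta))$, and
\[
\limsup_{\delta\to0}\frac{\E_\theta R}{\log(1/\delta)}\le
\begin{cases}
c(\theta)/\eps&\text{with the LP planner, for }\eps>0,\\
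c_\eps(\theta)&\text{with the exact planner.}
\end{cases}
\]
\end{theorem}

\paragraph{An Example:} Index users and arms by $\mathbb Z_N$, and let $M_t(i)=i+t$ for $0\le t\le N-2$. Users prefer small $t$ and arms prefer large $t$, with fixed gaps. Give the pair $e_t=(t,t-1)$ means just below its endpoints' values in $M_t$, so that $d_{e_t}(M_t)=\eta$. Give the one remaining pair low means. The stable matchings are the $M_t$, and as $\eta\to0$ we have $c_0\sim1/\eta$. For the uniform lottery it suffices to take $x_{e_t}\sim1/((N-1)\eta)$. The pairs $e_t$ form a matching, so $c_\eps\le(1+o(1))/(\eps(N-1)\eta)$. One bad estimate can overturn any given $M_t$, whereas overturning the lottery takes about $\eps N$ bad estimates at once.

\section{Lower Bounds and the Value of a Lottery}
The exact planner cannot be improved, so the LP planner is within a factor $1/\eps$ of optimal on every instance.

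\begin{theorem}[Regret Lower Bound]\label{thm:lower}
Every family of $(\eps,\delta)$-procedures satisfies
\[
\liminf_{\delta\to0}\frac{\E_\theta R}{\log(1/\delta)}\ge c_\eps(\theta)\qquad\text{for all }\theta\in\Theta.
\]
This remains true if the error probability at each fixed instance is only at most $\delta^{1-o(1)}$.
\end{theorem}

Our main theorem answers the question of the introduction. We read $1/0$ as $\infty$.

\begin{theorem}[Value of a Lottery]\label{thm:gap}
For all $2\le N\le K$ and $0\le\eps<1/2$,
\[
\sup_\theta\frac{c_0(\theta)}{c_\eps(\theta)}=\Theta\big(1+\eps N\log N\big),
\qquad
\sup_\theta\frac{c_\eps(\theta)}{c(\theta)}=\Theta\big(\min\{1/\eps,\ N\log N\}\big).
\]
The suprema are over instances with an unlocked pair, and the implied constants are absolute. For each $N$ and $K$, one instance attains both orders for all $\eps$.
\end{theorem}
If every pair is locked, then all these constants are zero. The factor $N$ in the theorem comes from testing $N$ pairs in each round, as in the example. The logarithm has a different source. One agent can face many threats along a chain of stable matchings, with prices that grow linearly in the number of matchings hit. The lottery pays equally for each of them, while a single matching pays a harmonic sum.

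A policy is \emph{uniformly good} if its expected number $\E R_{0/1}(T)$ of unstable rounds in $T$ rounds is at most $T^{o(1)}$ on every instance. We allow it to know $T$.

\begin{corollary}[Accuracy of the Information Bound]\label{cor:regret}
The least value of $\liminf_T\E_\theta R_{0/1}(T)/\log T$ over uniformly good policies is $c_0(\theta)$. Its largest ratio to $c(\theta)$ is $\Theta(N\log N)$.
\end{corollary}

The tolerance also governs the difficulty of planning.

\begin{theorem}[Computational Lower Bound]\label{thm:hard}
There are $\alpha,\eps_0>0$ such that, for each fixed $\eps\in(0,\eps_0)$, it is NP-hard to approximate $c_\eps(\theta)$ for rational $\theta$ within a factor $\alpha/(\eps\log(1/\eps))$. It is NP-hard to approximate $c_0(\theta)$ within any constant factor.
\end{theorem}

\paragraph{Remarks on the Bounds:} Two points limit their scope.

$\diamond$ \textbf{Accounting:} The regret bounds hold for a fixed market as $\delta\to0$. Stable rounds are free, as in binary stable regret. If every round were charged, the locked pairs would enter the constants too.

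$\diamond$ \textbf{Computation:} Theorem~\ref{thm:hard} concerns time polynomial in the size of the instance. It does not prevent a procedure from spreading an exponential computation over very many rounds.

\section{Conclusion and Future Work}
Basu's information constant is the cost of fractional super-stability. For any fixed positive tolerance it determines the cost of certifying a lottery up to a constant factor, and it can be computed efficiently. Certifying a single matching can cost $\Theta(N\log N)$ times more. We leave open the logarithmic gap in Theorem~\ref{thm:hard}, guarantees at moderate confidence, and whether a similar duality holds when stable rounds are also charged.

\appendix
\section{Related Work}\label{app:related}
\paragraph{Bandit Learning in Matching Markets:} The model, the locked pairs and the constant $c(\theta)$ come from Basu \cite{basu}, who bounds $c(\theta)$ from below by covering arguments and leaves its tightness open. Pagare et al.\ \cite{pagare} study total sample complexity when the stable matching is unique, with an asymptotically optimal algorithm for one-sided learning. They note that multiple stable matchings lead to a difficult discrete optimization. Xu et al.\ \cite{xu} obtain a compact linear program and exact regret constants for a class of serial dictatorships with known priorities. Recent work on two-sided uncertainty uses partial orders to certify the optimal stable matching \cite{athan} or a super-stable one \cite{islands}. Each of these methods certifies a single matching.

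\paragraph{Robust Stable Matching:} Mai and Vazirani \cite{mai} describe the stable matchings destroyed by a preference error through a pair of rotations. They use flows to find the best single matching against a known distribution of such errors. Chen, Skowron and Sorge \cite{chen} use pairs of rotations to find a matching that survives a bounded number of swaps. Equation~\eqref{eq:arc} is the same device. In Theorem~\ref{thm:dual} the adversary may combine errors, and the randomization belongs to the platform. Rounding at a uniform threshold follows Teo and Sethuraman \cite{teo}.

\paragraph{Other Techniques:} The proof of Theorem~\ref{thm:lower} adapts the change of measure for multiple correct answers of Degenne and Koolen \cite{degenne}. Estimating first and then verifying is a classical design \cite{kiefer}. Problem~\eqref{eq:c0} resembles min-max $s$--$t$ cut, for which a linear integrality gap \cite{cgs} and hardness below a factor $2$ \cite{kmz} are known. Lemma~\ref{lem:sw} is a form of the Stein--Weiss summation lemma \cite{stein}. The hardness proof encodes labels by the long code \cite{bgs}.

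\section{Proofs of the Structural Results}
\begin{proof}[Proof of Lemma~\ref{lem:threat}]
(a) The means of locked pairs are the same at $\theta$ and $\lambda$. So a pair that blocks a member of $\St$ at $\lambda$ is unlocked. For each such pair $e=(i,j)$, let $u$ and $w$ be the maxima of $\mu_i$ and $\gamma_j$ over the members of $\St$ that it blocks. Put $g=(e,u,w)$ in $G$. Since $\mu_e(\lambda)>u$ and $\gamma_e(\lambda)>w$, the term of $e$ in $I_x(\theta,\lambda)$ is at least $\ell_g$.

(b) For each pair occurring in $G$, replace each of its two means by the maximum of that mean and the corresponding thresholds in $G$. This gives $I_x\le\ell(G)<1$. Now increase these means by small generic amounts. The result lies in $\Theta_0(\theta)$ and still has $I_x<1$, and every member of $B_G$ is blocked.

(c) The lottery $p$ must be $\eps$-safe at the instance provided by (b).

For \eqref{eq:c0}, let $(p,x)$ be a $0$-certificate and let $M$ lie in the support of $p$. Part (c) gives $x_ed_e(M)\ge1$ for all $e\in U$. Conversely, by (a), the point mass at any $M\in\St$ together with $x_e=1/d_e(M)$ is a $0$-certificate.
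\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
(i)$\Rightarrow$(ii). Form a digraph on $\Pi\cup\{\bot,\top\}$. It has an arc $\rho_g\to\sigma_g$ of length $\ell_g$ for each threat, and an arc $\rho'\to\rho$ of length zero whenever $\rho\prec\rho'$. A path from $\bot$ to $\top$ must leave $D(M)$ for every $M\in\St$. Since $D(M)$ is a down-set, it leaves by the arc of a threat, and that threat hits $M$ by \eqref{eq:arc}. So the threats on the path hit all of $\St$. By (i) and Lemma~\ref{lem:threat}(b), the path has length at least $1$. Take $\pi(\rho)=\min\{1,\mathrm{dist}(\bot,\rho)\}$.

(ii)$\Rightarrow$(iii). Draw $t$ uniformly from $[0,1)$ and take the matching with down-set $\{\rho:\pi(\rho)\le t\}$. These matchings form a chain. The chosen one lies in $B_g$ exactly when $\pi(\rho_g)\le t<\pi(\sigma_g)$, which has probability at most $\ell_g$.

(iii)$\Rightarrow$(i). Lemma~\ref{lem:threat}(a) and a union bound give
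\[
1-p(\St(\lambda))\le I_x(\theta,\lambda)\qquad\text{for all }\lambda\in\Theta_0(\theta).
\]
The left side is $1$ if $\St(\lambda)\cap\St=\emptyset$, which proves (i). It exceeds $\eps$ if $p$ is not $\eps$-safe at $\lambda$, so $(p,x/\eps)$ is an $\eps$-certificate.
\end{proof}

\section{Proofs of the Upper Bounds}
\subsection{Analysis of Algorithm~\ref{alg}}
We first show that a certificate survives small errors in the means.

\begin{lemma}\label{lem:transfer}
Let $(p,x)$ be an $\eps$-certificate at $\theta$, let $h=\mathrm{sep}(\theta)$, and suppose $\zeta=8r(1+2N\|x\|)/h\le1/2$. Let $\lambda\in\Theta$ be within $2r$ of $\theta$ on every $\theta$-locked coordinate, and suppose $p$ is not $\eps$-safe at $\lambda$. Then $I_x(y,\lambda)\ge1-\zeta$ whenever $\|y-\theta\|_\infty\le r$.
\end{lemma}
\begin{proof}
We have $r\le h/16$. So each agent's locked means at $\lambda$ lie in $(h/2,1-h/2)$ and are ordered as at $\theta$. For each agent, take the increasing piecewise linear map that fixes $[0,h/2]\cup[1-h/2,1]$ and sends these means to their values at $\theta$. Apply it to all the agent's means at $\lambda$. The result $\lambda'$ lies in $\Theta_0(\theta)$ and has the profile of $\lambda$. Hence $I_x(\theta,\lambda')\ge1$.

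Fix a coordinate $k$. It moves by at most $2r$, and only within $[h/2,1-h/2]$, where $|\partial_b\,kl(a,b)|\le2/h$. Thus $kl(y_k,\lambda_k)\ge kl(y_k,\lambda_k')-4r/h$.

Next write $kl(a,b)=-a\log b-(1-a)\log(1-b)-H(a)$, where $H\le1$ is the binary entropy. We have $y_k\ge(1-r/h)\theta_k$, $1-y_k\ge(1-r/h)(1-\theta_k)$ and $|H(y_k)-H(\theta_k)|\le2r/h$. Therefore
\[
kl(y_k,\lambda'_k)\ge(1-r/h)\,kl(\theta_k,\lambda'_k)-3r/h.
\]
Sum over the two coordinates of each unlocked pair, and use $\sum_ex_e\le N\|x\|$. This gives $I_x(y,\lambda)\ge1-(r/h)(1+14N\|x\|)\ge1-\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Correctness.} Let $\lambda$ be the true instance. By Hoeffding's inequality, line 7 errs with probability at most $2NK\sum_s2\delta/(16NKs^2)<\delta/2$, and its expected duration is $O_\lambda(L)$.

Condition on $\hat\theta$. Suppose that line 4 is reached and $p$ is not $\eps$-safe at $\lambda$. The schedule in lines 4--5 is now fixed, so its empirical means are independent. If some $\hat\theta$-locked coordinate of $\lambda$ is more than $2r$ from $\hat\theta$, then line 6 accepts with probability at most $e^{-2L}$.

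Otherwise we use the Chernoff bound. The mean of $s$ Bernoulli$(b)$ samples lies in a closed interval $J$ with probability at most $\exp(-s\min_{a\in J}kl(a,b))$. Multiply these bounds over the unlocked coordinates and apply Lemma~\ref{lem:transfer} at $\hat\theta$. Line 6 accepts with probability at most
\[
\exp\Big(-\frac L{1-\zeta}\min_{\|y-\hat\theta\|_\infty\le r}I_x(y,\lambda)\Big)\le e^{-L}=\delta/2.
\]

\emph{Continuity.} Instances near $\theta$ have the same profile. The prices are positive and continuous there, so $c$ is continuous at $\theta$ by Theorem~\ref{thm:dual}. Let $(p,x)$ be an optimal $\eps$-certificate at $\theta$, and let $\|\theta'-\theta\|_\infty\le r$ with $r$ small. Lemma~\ref{lem:transfer} with $y=\theta'$ shows that $(p,x/(1-\zeta))$ is an $\eps$-certificate at $\theta'$. Hence $\limsup_{\theta'\to\theta}c_\eps(\theta')\le c_\eps(\theta)$.

\emph{Regret.} Let $\theta$ be the true instance, and let $C$ be the claimed bound. Line 2 takes $O(K\sqrt L)$ rounds. The condition $\zeta\le1/2$ forces $\|x\|\le1/r$, so lines 4--5 always take $O_{N,K}(L^{5/4})$ rounds. This proves the bound on the duration.

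Every empirical mean in lines 2 and 6 uses at least $\sqrt L$ samples. So, except with probability $8NK\exp(-L^{1/4}/2)$, all that are computed lie within $r/2$ of $\theta$. The exceptional event contributes $o(1)$ to $\E_\theta R$. Outside it, for large $L$, the estimate $\hat\theta$ has the profile of $\theta$, $\|x\|\le C+o(1)$, $\zeta=o(1)$, and line 6 accepts. Line 4 then plays only stable matchings, and line 5 takes at most $(C+o(1))L$ rounds.
\end{proof}

\subsection{Upper Bounds in Theorem~\ref{thm:gap}}
\begin{lemma}\label{lem:sw}
Let $f_1,\dots,f_n\ge0$ be functions on a finite probability space, with $\Pr(f_k\ge y)\le z_k/y$ for all $y>0$. Put $Z=\sum_kz_k$. Then $\sum_kf_k\le2Z(1+\log(2n))$ at some point.
\end{lemma}
\begin{proof}
We may assume that every $z_k$ is positive. With probability at least $1/2$, all the $f_k$ are below $2Z$. Also,
\[
\sum_k\E\min\{f_k,2Z\}\le\sum_k\int_0^{2Z}\min\{1,z_k/y\}\,dy=\sum_kz_k\Big(1+\log\frac{2Z}{z_k}\Big)\le Z(1+\log(2n)).
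\]
Condition on the first event.
\end{proof}

Let $(p,x)$ be an optimal $\eps$-certificate, with $\eps>0$. Call a threat \emph{short} if $\ell_g\le1/2$.

\paragraph{Step 1: trimming the lottery.} We claim that some lottery $p'$ on $\St$ satisfies
\begin{equation}\label{eq:trim}
p'(B_g)\le8\eps\,\ell_g\qquad\text{for every short }g.
\end{equation}
If $\eps>1/4$, this follows from Theorem~\ref{thm:dual}, because $x$ is feasible in \eqref{eq:c}.

Suppose $\eps\le1/4$. Let $G$ be an inclusion-maximal set of threats with $\ell(G)<1/2$ and $p(B_G)\ge4\eps\,\ell(G)$; the empty set satisfies both conditions. Suppose that a short $g$ has $p(B_g\setminus B_G)>4\eps\,\ell_g$. Then $G'=G\cup\{g\}$ has $\ell(G')<1$, so $4\eps\,\ell(G')\le p(B_{G'})\le\eps$ by Lemma~\ref{lem:threat}(c). Thus $\ell(G')\le1/4$, contradicting maximality. Finally, $p(\St\setminus B_G)\ge1-2\eps\ge1/2$. Conditioning $p$ on $\St\setminus B_G$ gives \eqref{eq:trim}.

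\paragraph{Step 2: choosing one matching.} Put $f_e(M)=1/d_e(M)$ if $x_ed_e(M)\le1/4$, and $f_e(M)=0$ otherwise. Then $1/d_e(M)\le4x_e+f_e(M)$.

Consider an unlocked pair $e=(i,j)$ whose arm is matched in stable matchings. Suppose that the set $\{f_e\ge y\}$ is nonempty, where $y>0$. Let $M'$ and $M''$ maximize $\mu_i$ and $\gamma_j$ on it. The threat $(e,\mu_i(M'),\gamma_j(M''))$ hits the whole set and has price at most $d_e(M')+d_e(M'')$. So it is short and has price at most $2/y$. By \eqref{eq:trim}, $p'(f_e\ge y)\le16\eps x_e/y$.

To avoid a dependence on $K$, we treat the set $J$ of unmatched arms together. Let $f_i=\sum_{j\in J}f_{(i,j)}$, and let $M'$ maximize $\mu_i$ on $\{f_i\ge y\}$ if this set is nonempty. For each $j\in J$ with $f_{(i,j)}(M')>0$, the threat $((i,j),\mu_i(M'),0)$ is short and hits the whole set. Hence $p'(f_i\ge y)\,f_{(i,j)}(M')\le8\eps x_{(i,j)}$. Summing over $j$ gives $p'(f_i\ge y)\le8\eps\sum_{j\in J}x_{(i,j)}/y$.

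We have at most $N(N-1)+N=N^2$ functions, with $Z\le16\eps N\|x\|$. Lemma~\ref{lem:sw} gives $M\in\St$ with $\sum_ef_e(M)\le64\eps N(1+\log N)\|x\|$. By \eqref{eq:c0},
\[
c_0\le\big(4+64\,\eps N(1+\log N)\big)\,c_\eps .
\]
This is the first upper bound. Since $c_{1/4}\le4c$, it also gives $c_\eps\le c_0=O(N\log N)\,c$. Together with $c_\eps\le c/\eps$, this is the second. \qed

\section{Proofs of the Lower Bounds}
\subsection{Regret Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $0\le b<c_\eps(\theta)$ and put $L=\log(1/\delta)$. The \emph{type} of a lottery is the set of profiles at which it is $\eps$-safe. Choose a finite set $X\subseteq\mathbb R_{\ge0}^U$ with $\|x\|<c_\eps(\theta)$ for all $x\in X$, such that every $z\ge0$ with $\|z\|\le b$ is coordinatewise below a member of $X$. A fine grid provides such a set.

Fix $x\in X$ and a type $A$ that contains the profile of $\theta$. No lottery forms a certificate with $x$. So some $\lambda\in\Theta_0(\theta)$ with profile outside $A$ has $I_x(\theta,\lambda)=1-2\beta$, where $\beta>0$. Let $E$ be the event that the output has type $A$ and each $e\in U$ is sampled at most $x_eL$ times. Then $\Pr_\lambda(E)\le e^{-(1-o(1))L}$.

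Let $Z_{e,s}$ be the log-likelihood ratio of $\theta$ to $\lambda$ on the first $s$ samples of $e$. Locked pairs contribute nothing. So on $E$ the log-likelihood ratio of the run is at most $\sum_{e\in U}\max_{0\le s\le x_eL}Z_{e,s}$. By the strong law of large numbers, this sum divided by $L$ converges to $1-2\beta$ under $\theta$. Therefore
\[
\Pr\nolimits_\theta(E)\le o(1)+e^{(1-\beta)L}\Pr\nolimits_\lambda(E)=o(1).
\]
Every round that uses an unlocked pair is unstable. Hence the vector $n$ of sample counts on $U$ has $\|n\|\le R$. If $R\le bL$ and the output is $\eps$-safe at $\theta$, then one of the finitely many events $E$ occurs. Thus $\Pr_\theta(R\le bL)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Run a uniformly good policy for $T$ rounds and output its most frequent matching. By Markov's inequality, this errs with probability at most $T^{-1+o(1)}$ at each instance. Theorem~\ref{thm:lower} with $\eps=0$ and $\delta=1/T$ gives the lower bound $c_0$. Conversely, run Algorithm~\ref{alg} with these parameters and the exact planner, and then play its output. This policy has regret at most $(c_0+o(1))\log T$ at every instance. The ratio is given by Theorem~\ref{thm:gap}.
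\end{proof}

\subsection{Lower Bounds in Theorem~\ref{thm:gap}}
Both ratios are at least $1$, so we may assume $N\ge49$. Let $m\ge2$ be the largest integer such that $q=2m+3$ has $n=q^2\le N$. Then $n\log m=\Omega(N\log N)$. We construct an instance with
\begin{equation}\label{eq:target}
c_\eps\ge\tfrac1{80}\min\{1/\eps,\ n\log m\}\cdot c\qquad\text{for all }0\le\eps<1/2.
\end{equation}
This is the second lower bound. The first follows because $c_0/c_\eps\ge\max\{1,\eps c_0/c\}$.

\paragraph{A sequence of matchings.} Index $n$ users and $n$ arms by $\mathbb Z_n$. The \emph{row} of a user is its residue modulo $q$. The \emph{offset} of a pair $(i,j)$ is $j-i\bmod n$. A \emph{state} is a triple $(h,a,k)$ with $0\le h,a<q$ and $0\le k<m$. Order the $nm$ states lexicographically, and define
\[
M_{h,a,k}(i)=i+h+qt_i,\qquad
t_i=\begin{cases}m&\text{if the row of $i$ is less than }a,\\ k&\text{if it equals }a,\\ 0&\text{otherwise.}\end{cases}
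\]
Each row is mapped onto its own residue class of arms, so this is a matching. Each of the other $N-n$ users has a private arm, the same in all states. The pairs used in some state are the \emph{core} pairs. Whenever an agent changes partner, the label $(h,t)$ of its pair increases lexicographically. So each core pair is used in an interval of states.

Consecutive matchings differ by a single alternating cycle. Indeed, if $h$ does not change, then the users of row $a$ increase their offsets by $q$ and nobody else moves. In the step from $(h,q-1,m-1)$ to $(h+1,0,0)$, user $i$ receives the former arm of user $i+1-qt_{i+1}$. Iterating this map $q$ times visits every row and adds $q-q(qm-1)\equiv2q\pmod n$. As $q$ is odd, the map is a single $n$-cycle. In both cases, all arms congruent to $a+h$ modulo $q$ move on leaving the state $(h,a,k)$.

\paragraph{Special pairs.} For each of the $n$ \emph{windows} $(h,a)$, put $z=a+qh$ and
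\[
j_r=z+h+q(2m-r)\quad(0\le r<m),\qquad e_0=(z-1,j_0),\qquad e_r=(z,j_r)\quad(1\le r<m).
\]
We record four properties.
\begin{itemize}
\item The special pairs are distinct and are not core pairs. Indeed, core offsets are below $q(m+1)$, the offset of $e_r$ lies in $[q(m+1),2mq)$ for $r\ge1$, and that of $e_0$ lies in $(2mq,n)$. Also, $z$ determines the window.
\item The arms $j_r$ are distinct and congruent to $a+h$ modulo $q$. So for each $h$, an arm has at most one special pair.
\item For each $r$, an agent lies in at most two special pairs of index $r$. For arms, this holds because the integers $a+(q+1)h$ are distinct and lie in $[0,2n)$.
\item The user of $e_r$ moves on entering the state $(h,a,r)$, unless that is the first state.
\end{itemize}

\paragraph{Means.} For $0\le r,k<m$ define
\[
\phi_r(k)=\begin{cases}k-r+1&\text{if }1\le r\le k,\\ (k+1)/m&\text{otherwise.}\end{cases}
\]
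This is strictly increasing in $k$ and at least $1/m$. Let $\eta>0$ be small. Below, ``fixed'' means independent of $\eta$.

Each user gives its core pairs fixed means in $[1/2,3/4]$, strictly decreasing in order of use. The user $i$ of $e_r$ gives that pair the mean $\mu_{e_r}<\mu_i(M_{h,a,r})$ with $kl(\mu_{e_r},\mu_i(M_{h,a,r}))=\eta/m$.

Fix levels $1/2<\beta_0<\beta_0'<\dots<\beta_{q-1}<\beta'_{q-1}<3/4$. Consider an arm in $\mathbb Z_n$ and a value of $h$. Let $r$ be the index of the arm's special pair for this $h$, or $0$ if it has none. The arm gives that special pair the mean $\beta_h$. For $k<m$, it gives its core pair of offset $h+qk$ the mean $w>\beta_h$ with $kl(\beta_h,w)=\eta\phi_r(k)$. It gives its core pair of offset $h+qm$, if there is one, the mean $\beta'_h$. Private arms give their users the mean $3/4$.

All other pairs have distinct fixed means in $(1/8,1/4)$. For small $\eta$ the preferences are strict, and each arm's core means increase in order of use. There is also a fixed $\kappa>0$ such that, for small $\eta$, two means of one agent with different limits as $\eta\to0$ have divergence at least $\kappa$.

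\paragraph{Step 1: the stable matchings.} Each $M_s$ is stable. A core pair used only before state $s$ is rejected by its arm, and one used only after $s$ is rejected by its user. The pair $e_r$ is rejected by its user in all states up to $(h,a,r)$, and by its arm in all states from $(h,a,r)$ on. Each remaining pair is rejected by its user, and also by its arm if that arm is matched. By Proposition~\ref{prop:gi}(a), the locked pairs are exactly the core pairs.

We assign to every $M\in\St$ a state $s=(h,a,k)$ such that
\begin{equation}\label{eq:assign}
\mu_i(M)\le\mu_i(M_s)\ \text{ for all }i,\qquad\gamma_j(M)=\gamma_j(M_s)\ \text{ for all }j\equiv a+h\!\!\pmod q.
\end{equation}
Each pair of $M$ has a last state in which it is used. Let $s$ be the earliest of these. The first part of \eqref{eq:assign} follows. If $s$ is the final state, then $M=M_s$.

Otherwise some $(i,j)\in M\cap M_s$ lies on the alternating cycle that leaves $s$. Let $i'$ be the next partner of $j$. Arm $j$ prefers $i'$ to $i$, so by stability $i'$ prefers $M(i')$ to $j$. With the first part of \eqref{eq:assign}, this forces $M(i')=M_s(i')$. Continuing around the cycle proves the second part.

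\paragraph{Step 2: $c$ is small.} Let $p$ be uniform on the $nm$ matchings $M_s$. Consider a threat $g$ with $d_g<\kappa$ and $p(B_g)>0$. It must be on a special pair $e_r=(i,j_r)$ of some window $(h,a)$. Its thresholds are at most $\mu_i(M_{h,a,r})$ and $\gamma_{j_r}(M_{h,a,m-1})$. So it hits only states $(h,a,k)$ with $k\ge r$. For the largest such $k$ that it hits,
\[
p(B_g)\le\frac{k-r+1}{nm},\qquad d_g\ge\eta\phi_r(k).
\]
Thus $p(B_g)/d_g$ is at most $1/(n\eta)$ if $r=0$, and at most $1/(nm\eta)$ if $r\ge1$. For all other threats the ratio is at most $1/\kappa$. Each agent has at most two special pairs of each index. So Theorem~\ref{thm:dual} gives, for small $\eta$,
\begin{equation}\label{eq:small}
c\le\frac4{n\eta}+\frac K\kappa\le\frac5{n\eta}.
\end{equation}

\paragraph{Step 3: $c_\eps$ is large.} For $\eps>1/4$, \eqref{eq:target} follows from $c_\eps\ge c$. Let $\eps\le1/4$, let $(p,x)$ be any $\eps$-certificate, and put $Y=2\eta\|x\|$. Suppose that $Y\le\frac14\log m$.

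Fix a window $(h,a)$ and put $y_r=2\eta x_{e_r}$. The pairs $e_r$ with $r\ge1$ share a user, so $\sum_{r\ge0}y_r\le2Y$. For $r\le k$, write $e_r=(i,j_r)$ and consider the threat
\[
\big(e_r,\ \mu_i(M_{h,a,r}),\ \gamma_{j_r}(M_{h,a,k})\big).
\]
By \eqref{eq:assign}, it hits every stable matching assigned to $(h,a,k)$. Its price is $\eta/m+\eta\phi_r(k)$, so its length is at most $y_r\phi_r(k)$.

For each $k$, select the $r\le k$ that minimizes $y_r\phi_r(k)$. The minimum is at most $y_k$. It is also at most $1/2$, since otherwise
\[
2Y\ge\sum_{r=0}^ky_r>\frac12\Big(\frac m{k+1}+\sum_{t=1}^k\frac1t\Big)\ge\frac12\Big(\log\frac m{k+1}+\log(k+1)\Big)=\frac12\log m.
\]
Over all windows, the selected threats hit all of $\St$ and have total length at most $2nY$.

Put these threats into groups one at a time, closing a group as soon as its length reaches $1/2$. There are at most $4nY+1$ groups, each of length less than $1$. Lemma~\ref{lem:threat}(c) gives $1-\eps\le(4nY+1)\eps$. Hence $\eps>0$ and $Y\ge1/(8n\eps)$. In all cases,
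\[
c_\eps\ge\frac1{2\eta}\min\Big\{\frac{\log m}4,\ \frac1{8n\eps}\Big\}.
\]
With \eqref{eq:small}, this proves \eqref{eq:target}. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
A Label Cover instance is a bipartite graph with a map $f_{vv'}:\Sigma\to\Sigma$ on each edge, where $v$ is the left endpoint. A labeling $\tau$ satisfies the edge if $f_{vv'}(\tau_v)=\tau_{v'}$. The PCP and parallel repetition theorems \cite{almss,raz} give a constant $C$ with the following property. For every integer $B\ge2$ there is an alphabet $\Sigma$ with $B\le|\Sigma|\le B^C$ for which it is NP-hard to distinguish two cases:
\begin{itemize}
\item \emph{Yes:} some labeling satisfies every edge.
\item \emph{No:} every labeling satisfies less than a $1/B^2$ fraction of the edges.
\end{itemize}
Fix $B$, put $k=\lceil2B\log|\Sigma|\rceil=O(B\log B)$, and let $0\le\eps<1/(2k+1)$. We build, in polynomial time, a market with $c_\eps\le N^2/2$ in the yes case and $c_\eps\ge BN^2/32$ in the no case. Both assertions of the theorem follow by the choice of $B$.

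\paragraph{A digraph.} There is a node $(v,A)$ for every vertex $v$, on either side, and every nonempty $A\subseteq\Sigma$. Nodes with $A=\Sigma$ are \emph{roots}. For each $A$ with $|A|\ge B$, fix a partition into parts $A_1,\dots,A_B$ of size at least $|A|/(2B)$. Each node with such a set $A$ is the center of a \emph{star} of $B$ \emph{soft} arcs:
\[
(v,A)\to(v,A\setminus A_b)\ \text{ for left }v,\qquad(v',A\setminus A_b)\to(v',A)\ \text{ for right }v'\qquad(1\le b\le B).
\]
There is a \emph{hard} arc $(v,A)\to(v',A')$ whenever $vv'$ is an edge, $|A|,|A'|<B$, and $f_{vv'}(A)\cap A'=\emptyset$. No hard arc meets a root.

\paragraph{The market.} Give each node $s$ users and $s$ arms, where $s\ge128$ is at least the number of arcs. Join them by two perfect matchings, \emph{on} and \emph{off}, whose union is one cycle. On-pairs have $(\mu,\gamma)=(1/2,3/4)$, and off-pairs have $(3/4,1/2)$. A left root has only its on-matching, and a right root has only its off-matching.

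Represent each arc by a pair consisting of a user of its tail and an arm of its head. The arcs of a star share their agent in the center node. Apart from this, all these agents are distinct. Hard pairs have means $(5/8,5/8)$. Soft pairs have distinct rational means in $[1/2-2/N,\,1/2-1/N]$. All remaining pairs have distinct rational means in $(1/8,1/4)$.

A \emph{configuration} selects an available matching at each node. It \emph{cuts} an arc if the tail is on and the head is off. A configuration is stable exactly when it cuts no hard arc. Consider the configuration with all non-root left nodes off and all non-root right nodes on. It is stable, and every pair other than the on- and off-pairs is rejected there by both endpoints. By Proposition~\ref{prop:gi}(a) those pairs are unlocked, so every stable matching is a configuration.

For $0\le t\le1/2$ we have $2t^2\le kl(1/2-t,1/2)\le4t^2$. So if a stable $M$ cuts a soft arc $e$, then $d_e(M)\in[4/N^2,\,32/N^2]$. Every other unlocked pair is rejected in $M$ by a margin of at least $1/8$, and has $d_e(M)\ge1/32$ by Pinsker's inequality.

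\paragraph{Yes case.} Let $\tau$ satisfy every edge. Turn a left node $(v,A)$ on exactly when $\tau_v\in A$. Turn a right node $(v',A')$ on exactly when $\tau_{v'}\notin A'$. No hard arc is cut. The $b$th arc of a star is cut only if the label of its vertex lies in $A_b$. So each agent lies in at most one cut soft arc. By \eqref{eq:c0},
\[
c_\eps\le c_0\le N^2/4+32N\le N^2/2.
\]

\paragraph{No case.} Suppose that $(p,x)$ is an $\eps$-certificate with $\|x\|<BN^2/32$. In each star we can select an arc $e$ with $x_e<N^2/32$. The stable matchings that cut $e$, if there are any, are hit by the threat $(e,1/2,1/2)$, whose length is below $1$. By Lemma~\ref{lem:threat}(c) they have $p$-mass at most $\eps$.

Start at the root of each vertex $v$, and repeatedly move from the center of a star to the other end of its selected arc. Each step multiplies the size of the set by at most $1-1/(2B)$. So within $k$ steps we reach a node $(v,S_v)$ with $1\le|S_v|<B$.

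If every edge had $f_{vv'}(S_v)\cap S_{v'}\ne\emptyset$, then independent uniform labels from these sets would satisfy more than a $1/B^2$ fraction of the edges in expectation. Hence some hard arc joins $(v,S_v)$ to $(v',S_{v'})$. This gives a directed path from a left root to a right root, made of that hard arc and at most $2k$ selected arcs.

The path starts at a node that is always on and ends at one that is always off. So every stable matching cuts one of its selected arcs. Therefore $1-\eps\le p(\St)\le2k\eps$, which contradicts $\eps<1/(2k+1)$. \qed

\end{document}
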